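# A Nonlinear Kakutani Theorem and Nonexpansive Resolvents for Mixed-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We ask in which geometries convex problems can be treated by nonexpansive mappings. Let $D$ be an open convex subset of a real Banach space of dimension at least three, and let $\rho$ be a length metric on $D$ inducing the norm topology. No smoothness is assumed. We prove that all compact convex subsets of $D$ are $\rho$-nonexpansive retracts if and only if, after a projective change of variables, $\rho$ is Euclidean, hyperbolic, or spherical. In Hilbert spaces of dimension at least three, arbitrary continuous distance functions yield no further nonexpansive mappings, provided that the retractions obey a local linear bound. The auxiliary problem of Ceng and Yao always gives this bound. Conversely, we construct nonexpansive resolvents for monotone mixed-equilibrium problems in all three geometries. In the hyperbolic case they give a strongly convergent scheme whenever a common solution exists.

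## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\Theta:C\times C\to\mathbb R$. Put $G(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$. The mixed-equilibrium problem asks for $x\in C$ with

$$G(x,y)\ge0\quad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for its solution set, and assume throughout that

(H1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;

(H2) $\Theta(\cdot,y)$ is upper semicontinuous;

(H3) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Combettes and Hirstoaga [1] and S. Takahashi and W. Takahashi [2] based their iterations on the resolvent $J_r$, $r>0$, which sends $x$ to the point $y\in C$ with

$$G(y,z)+\frac1r\langle y-x,z-y\rangle\ge0\quad\forall z\in C.\tag{1.2}$$

Ceng and Yao [3] replaced $J_r$ by the solution mapping $T_r:x\mapsto y$ of the auxiliary problem

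$$G(y,z)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{1.3}$$

Their conditions on $K$ and $\eta$ include, for positive constants $\lambda,\mu,\nu$,

$$\begin{gathered}\eta(x,y)=-\eta(y,x),\qquad \|\eta(x,y)\|\le\lambda\|x-y\|,\qquad\|K'(x)-K'(y)\|\le\nu\|x-y\|,\\ K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\mu2\|x-y\|^2.\end{gathered}\tag{1.4}$$

Gao and Guo [4] combined $T_r$ with a $W$-mapping of finitely many nonexpansive mappings and a projected step for a variational inequality. Their convergence theorem assumes that $\mu\ge\lambda\nu$ and that $T_r$ is firmly nonexpansive.

These assumptions leave no room for a new resolvent. Indeed, (1.4) gives

$$\mu\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le\lambda\nu\|x-y\|^2.\tag{1.5}$$

If $\mu\ge\lambda\nu$, equality holds, so $K'/\nu$ is an isometry and $\eta(x,y)=(\lambda/\nu)(K'(x)-K'(y))$. By polarization, $T_r=J_{r/\mu}$.

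One may hope that other auxiliary problems are nonexpansive for other distances. When $\Theta=\varphi=0$, the mapping $T_r$ is a retraction onto $C$. We are thus led to a question which involves no particular algorithm: *for which distances is every convex set a nonexpansive retract?*

We use the following notions.

(1) A *distance function* on a set $D$ in a normed space is a continuous $d:D\times D\to[0,\infty)$ which vanishes exactly on the diagonal. A mapping $S$ is *$d$-nonexpansive* if $d(Sx,Sy)\le d(x,y)$. A nonempty set $C\subset D$ is a *$d$-nonexpansive retract* if some $d$-nonexpansive $P:D\to C$ fixes every point of $C$.

(2) A *length metric* is a metric in which the distance between two points is the infimum of the lengths of the paths joining them.

(3) For $\kappa\in\mathbb R$, let $D_\kappa=\{x\in H:1+\kappa\|x\|^2>0\}$ and $s(x)=\sqrt{1+\kappa\|x\|^2}$. Put $\rho_0(x,y)=\delta_0(x,y)=\|x-y\|$ and, for $\kappa\ne0$,

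$$\delta_\kappa(x,y)^2=\frac2\kappa\Big(1-\frac{1+\kappa\langle x,y\rangle}{s(x)s(y)}\Big),\qquad\rho_\kappa=\frac2{\sqrt{|\kappa|}}\arcsin\frac{\sqrt{|\kappa|}\,\delta_\kappa}2,\tag{1.6}$$

with $\operatorname{arsinh}$ in place of $\arcsin$ if $\kappa<0$. For $\kappa>0$ this is an open hemisphere in central projection. For $\kappa<0$ it is the Klein model of hyperbolic space, a complete CAT(0) space (see [5]). In every case segments are shortest paths, and the squared line element at $x$ is

$$\frac{\|v\|^2+\kappa(\|x\|^2\|v\|^2-\langle x,v\rangle^2)}{(1+\kappa\|x\|^2)^2}.\tag{1.7}$$

(4) A metric $\rho$ on an open convex subset $D$ of a Banach space $X$ is a *Cayley–Klein metric* if

$$\rho(x,y)=\rho_\kappa(\Psi x,\Psi y),\qquad\Psi x=\frac{\xi(x,1)}{t(x,1)}\in D_\kappa,\tag{1.8}$$

for some $\kappa$, some Hilbert space $H$, and some bounded linear isomorphism $(\xi,t):X\times\mathbb R\to H\times\mathbb R$ with $t(x,1)>0$ on $D$. The projective mapping $\Psi$ is a homeomorphism onto an open set and carries segments to segments.

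For norms, the answer to our question is classical. Kakutani [6] showed that a space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one. Nonlinear retractions were treated by Bruck [7] and Reich [8]. In a normed plane, by contrast, every closed convex set is a nonexpansive retract [9].

For smooth Finsler metrics one can combine Kakutani's theorem in the tangent spaces with Beltrami's theorem. However, metrics for which segments are shortest paths, the subject of Hilbert's fourth problem [10], need not even be locally Lipschitz. An example is $\|x-y\|+|h(x_1)-h(y_1)|$, where $h$ is the Cantor function. Busemann [11] and Kurusa [12] characterized classical geometries without smoothness by assuming that reflections or central symmetries exist. Kristály and Repovš [13] related nonexpansive nearest point projections on Riemannian manifolds to nonpositive curvature. For the existence of nonexpansive retractions under upper curvature bounds, see [5, 14].

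Our main result, Theorem 3.4, answers the question for all length metrics which induce the norm topology on an open convex set of dimension at least three: exactly the Cayley–Klein metrics occur. The retractions need not be nearest point mappings or depend continuously on the set. The main step is to produce isometries from retractions by turning a plane slowly about a line. Slow rotation is a familiar device for orthogonal projections (see, e.g., [15]); here we must show that it loses no distance although the metric is not smooth. Theorem 3.6 treats general distance functions under a local bound on the retractions, which (1.4) implies. Section 2 gives the converse direction, in the stronger form of nonexpansive resolvents for (1.1).

We need the following known results.

**Lemma 1.1** (see [1]). *For $x\in H$ and $r>0$, problem (1.2) has a unique solution $J_rx$, and $J_r$ is nonexpansive in norm.*

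**Lemma 1.2** (see [16]). *If $f:\mathbb R^n\to\ell^\infty$ is Lipschitz, then for almost every $a$ there is a seminorm $N$ with $\|f(p)-f(q)\|=N(p-q)+o(|p-a|+|q-a|)$.*

**Lemma 1.3** (see [17]). *The directions of the segments lying in the boundary of a convex body in $\mathbb R^3$ form a null subset of the unit sphere.*

**Lemma 1.4** (see [18]). *A continuous injection of a connected open subset of $\mathbb R^2$ into $\mathbb R^2$ which takes collinear points to collinear points is the restriction of a projective transformation.*

**Lemma 1.5** (see [19, Section 1.6]). *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

In a CAT(0) space, $\alpha x\oplus(1-\alpha)y$ denotes the geodesic convex combination.

**Lemma 1.6** (see [20]). *Let $S$ be a nonexpansive self-mapping of a complete CAT(0) space with $\operatorname{Fix}(S)\ne\emptyset$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Sx_n$ converges to the fixed point nearest to $u$.*

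## 2. Resolvent scheme and strong convergence

Fix $\kappa\in\mathbb R$ and let $K(x)=\|x\|^2/(1+s(x))$, so that $K'(x)=x/s(x)$. Given $x\in D_\kappa$, we seek $y\in C\cap D_\kappa$ such that

$$G(y,z)+\frac wr\langle K'(y)-K'(x),z-y\rangle\ge0\quad\forall z\in C,\qquad w=\begin{cases}s(y),&\kappa\ge0,\\ s(x),&\kappa<0.\end{cases}\tag{2.1}$$

For $\kappa=-1$, $K$ is the Hellinger-type kernel of [21], up to a constant. The weight $w$ is suggested by the classical projective correspondence between infinitesimal motions of the three geometries (see [22]).

**Theorem 2.1.** *Suppose that $C\cap D_\kappa\ne\emptyset$. Then (2.1) has a unique solution $y=T_r^\kappa x$ for each $x\in D_\kappa$. The mapping $T_r^\kappa$ is $\rho_\kappa$-nonexpansive, and $\operatorname{Fix}(T_r^\kappa)=\Omega\cap D_\kappa$. More precisely, if $b=w(K'(x)-K'(y))$, and $\bar y,\bar w,\bar b$ correspond to a second point $\bar x$, then*

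$$w\bar w\,[\delta_\kappa(x,\bar x)^2-\delta_\kappa(y,\bar y)^2]\ge\min\{1,s(\bar y)^2\}\,\|b-\bar b\|^2.\tag{2.2}$$

*Proof.* First, we prove (2.2) for any two solutions. Adding their inequalities and using (H1), we get

$$\langle b-\bar b,y-\bar y\rangle\ge0.\tag{2.3}$$

This gives (2.2) for $\kappa=0$. For $\kappa\ne0$ and $p,\bar p\in D_\kappa$, expansion gives

$$\|wK'(p)-\bar wK'(\bar p)\|^2+\frac1\kappa\Big(\frac w{s(p)}-\frac{\bar w}{s(\bar p)}\Big)^2=\frac{(w-\bar w)^2}\kappa+w\bar w\,\delta_\kappa(p,\bar p)^2.\tag{2.4}$$

Let $E$ be the left side of (2.2). We apply (2.4) to $(x,\bar x)$ and to $(y,\bar y)$ and subtract. If $\kappa>0$, then $wK'(y)=y$ and $wK'(x)=y+b$, so

$$E\ge\|y-\bar y+b-\bar b\|^2-\|y-\bar y\|^2\ge\|b-\bar b\|^2.$$

If $\kappa<0$, put $\tau=s(x)/s(y)$, so that $x=\tau y+b$. Since $\tau y-\bar\tau\bar y=\tau(y-\bar y)+(\tau-\bar\tau)\bar y$, (2.3) yields

$$\begin{aligned}E&=\|b-\bar b\|^2+2\langle b-\bar b,\tau y-\bar\tau\bar y\rangle+|\kappa|^{-1}(\tau-\bar\tau)^2\\&\ge\|b-\bar b\|^2-|\kappa|\langle b-\bar b,\bar y\rangle^2\ge s(\bar y)^2\|b-\bar b\|^2.\end{aligned}$$

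Thus (2.2) holds, and uniqueness and nonexpansiveness follow.

Next, we prove existence. For $\kappa\ge0$, (2.1) says that $y=J_r(s(y)K'(x))$. The right side is a contraction in $y$, with constant $\sqrt\kappa\,\|K'(x)\|<1$.

For $\kappa<0$, let $y_\tau=J_{r/\tau}(x/\tau)$. We need $\tau>0$ with

$$\tau^2(1+\kappa\|y_\tau\|^2)=s(x)^2.\tag{2.5}$$

Monotonicity gives $\langle\tau y_\tau-\tau'y_{\tau'},y_\tau-y_{\tau'}\rangle\le0$. Hence $\tau'\|y_\tau-y_{\tau'}\|\le|\tau-\tau'|\,\|y_\tau\|$, and $y_\tau$ is continuous in $\tau$. Take $z\in C\cap D_\kappa$. As $G(z,\cdot)$ has a continuous affine minorant,

$$\tau\langle y_\tau,y_\tau-z\rangle\le-rG(z,y_\tau)+\langle x,y_\tau-z\rangle\le\text{const}\cdot(1+\|y_\tau\|).$$

Therefore $\limsup_{\tau\to\infty}\|y_\tau\|\le\|z\|$, and the left side of (2.5) tends to infinity with $\tau$. It is also at most $\tau^2$, so (2.5) has a solution.

Finally, $y=x$ solves (2.1) exactly when $x\in\Omega$. □

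Now let $\kappa<0$, and let $S_1,\dots,S_m$ be $\rho_\kappa$-nonexpansive self-mappings of $D_\kappa$, for instance resolvents (2.1) of further problems. As in [23], choose $\lambda_i\in(0,1)$ and define

$$U_0=I,\qquad U_ix=\lambda_iS_iU_{i-1}x\oplus(1-\lambda_i)x,\qquad W=U_m.$$

**Corollary 2.2.** *Let $\kappa<0$ and $F=\Omega\cap\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. For $x_0=u\in D_\kappa$, put*

$$x_{n+1}=\frac2{n+2}\,u\oplus\frac n{n+2}\,WT_r^\kappa x_n.\tag{2.6}$$

*Then $\{x_n\}$ converges strongly to the point of $F$ which is $\rho_\kappa$-nearest to $u$, and*

$$\rho_\kappa(x_n,WT_r^\kappa x_n)\le\frac{8\rho_\kappa(u,F)}{n+2}.$$

*Proof.* Write $\rho=\rho_\kappa$. The mapping $S=WT_r^\kappa$ is nonexpansive by convexity of the metric. Let $Sx=x$ and $p\in F$. Then $\rho(T_r^\kappa x,p)=\rho(x,p)$, so (2.2) gives $T_r^\kappa x=x$, and hence $Wx=x$. If $\rho(U_ix,p)=\rho(x,p)$, strict convexity of $\rho(\cdot,p)^2$ gives $S_iU_{i-1}x=x=U_ix$, and so $\rho(U_{i-1}x,p)=\rho(x,p)$. Downward induction shows that $x\in F$. Thus $\operatorname{Fix}(S)=F$, and Lemma 1.6 gives convergence.

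For the rate we follow [24]. Let $R=\rho(u,F)$ and $e_n=\rho(x_{n+1},x_n)$. The iterates stay within distance $R$ of their limit, so $\rho(u,Sx_n)\le2R$. Hence $e_0=0$ and

$$e_n\le\frac n{n+2}e_{n-1}+\frac{4R}{(n+1)(n+2)}.$$

By induction $e_n\le4R/(n+2)$. Since $\rho(x_{n+1},Sx_n)\le4R/(n+2)$, the estimate follows. □

## 3. Nonexpansive retractions and rigidity

Call a metric $\rho$ on an open convex set $D$ *straight* if it induces the norm topology and

$$\rho(a,c)+\rho(c,b)=\rho(a,b)\quad\text{whenever }c\in[a,b].\tag{3.1}$$

In the next three lemmas, $\rho$ is a straight metric on an open convex set $D\subset\mathbb R^3$. We write $|\cdot|$ for the Euclidean norm and $B(a,R)$ for closed norm balls.

**Lemma 3.1.** *For almost every $a\in D$ there is a seminorm $N$ such that*

$$\rho(p,q)=N(p-q)+o(|p-a|+|q-a|).\tag{3.2}$$

*Proof.* By (3.1), $\rho$ defines a length measure on each line. Integrate these measures over the lines parallel to each coordinate axis and add the three results. This gives a locally finite measure $\omega$ on $D$.

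Joining all pairs of points of a set by segments at most doubles its $\rho$-diameter. A box is obtained from its vertices in three such steps, so its diameter is at most eight times the total length of its edges. Let $Q_h=a+[-h,h]^3$. Averaging over the boxes with center $a$ and half-sides in $[h,2h]$, we obtain

$$\operatorname{diam}_\rho Q_h\le8h^{-2}\omega(Q_{2h}).$$

By Lebesgue's differentiation theorem, this is $O(h)$ for almost every $a$.

Hence almost all of $D$ is covered by countably many measurable sets $A$ with the following property: for some $j$, $A$ has Euclidean diameter at most $1/j$, and $\rho(a,x)\le j|a-x|$ whenever $a\in A$, $x\in D$, and $|a-x|\le1/j$. Let $\iota:(D,\rho)\to\ell^\infty$ be an isometric embedding, and extend $\iota|_A$ to a Lipschitz mapping $f$ on $\mathbb R^3$. At a density point $a$ of $A$ we have $\operatorname{dist}(x,A)=o(|x-a|)$, so $\|\iota(x)-f(x)\|=o(|x-a|)$. Now apply Lemma 1.2. □

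For a plane $L$ through $a$, put $\Delta_L(a,t)=\{y\in D\cap L:\rho(a,y)\le t\}$. By (3.1), for small $t$ this is a closed topological disc, whose boundary *circle* meets each ray from $a$ in $L$ once.

A *reflection* in a line $\ell$, where $a\in\ell\subset L$, is an orientation-reversing isometry of this disc onto itself which fixes the points of $\ell$. It has no other fixed points, since an orientation-reversing homeomorphism of a circle has exactly two.

**Lemma 3.2.** *Suppose that every compact convex subset of $D$ of dimension two is a $\rho$-nonexpansive retract. Then for each $c\in D$ there is $r_0>0$ such that every disc $\Delta_L(a,r_0)$ with $\rho(a,c)\le r_0$ has a reflection in every line of $L$ through $a$.*

*Proof.* Choose $R$ with $B(c,4R)\subset D$. Choose $r_0>0$ smaller than all values $\rho(a,y)$ with $|a-c|\le R$ and $|y-a|=R$. We treat all $a$ with $|a-c|<R$. For these, $\rho(a,y)\le r_0$ implies $|y-a|<R$.

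In Steps 1–3 we assume that (3.2) holds at $a$, and we translate $a$ to $0$. For each plane $L$ through $0$, fix a nonexpansive retraction $P_L$ onto $L\cap B(0,3R)$. Put $u(y)=\rho(0,y)$, and note that $u(P_Ly)\le u(y)$.

*Step 1: regular normals.* Call a unit vector $n$ *regular* if, for every nonzero $v\perp n$, there is $w$ such that $\langle n,w\rangle=1$ and $\langle\cdot,w\rangle$ is constant on $\partial N(v)$. We claim that almost every $n$ is regular.

The set $\partial N(v)$ is the face of $Z=\partial N(0)$ exposed by $v$. Only countably many directions $v$ expose two-dimensional faces, and we discard all $n$ orthogonal to one of them. If $Z$ has interior points, we also discard the directions in Lemma 1.3. Otherwise, we discard the directions parallel to a fixed plane containing $Z$. For any remaining $n$ and nonzero $v\perp n$, the face $\partial N(v)$ is a point or a segment not parallel to $n$. So $w$ exists.

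*Step 2: the loss in one retraction.* Let $n$ be regular. Suppose that $L_j=n_j^\perp$ with unit normals $n_j\to n$, and that $y_j\to v\in n^\perp$ with $0<|v|\le R$. We show that

$$u(y_j)-u(P_{L_j}y_j)=o(\operatorname{dist}(y_j,L_j)).\tag{3.3}$$

Take $w$ as in Step 1, and let $\gamma$ be the value of $\langle\cdot,w\rangle$ on $\partial N(v)$. If $\tau_j\to0$ and $z_j$ tends to a positive multiple $z\in D$ of $v$, then

$$\rho(\tau_jw,z_j)-\rho(0,z_j)=-\gamma\tau_j+o(\tau_j).\tag{3.4}$$

To see this, we may assume $\tau_j>0$, replacing $w$ by $-w$ for the negative terms. Fix $M>0$ and put $p_j=M\tau_jz_j$. For large $j$, (3.1) and the triangle inequality give

$$\rho(-p_j,0)-\rho(-p_j,\tau_jw)\le\rho(\tau_jw,z_j)-\rho(0,z_j)\le\rho(\tau_jw,p_j)-\rho(0,p_j).$$

By (3.2), the outer terms divided by $\tau_j$ tend to $N(Mz)-N(Mz+w)$ and $N(Mz-w)-N(Mz)$. Both tend to $-\gamma$ as $M\to\infty$, which proves (3.4).

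Now put $t_j=\langle n_j,y_j\rangle/\langle n_j,w\rangle$, $a_j=2t_jw$, and $b_j=2y_j-a_j$. Then $b_j\in L_j\cap B(0,3R)$ for large $j$, so $P_{L_j}$ fixes $b_j$ and

$$u(P_{L_j}y_j)\ge\rho(0,b_j)-\rho(y_j,b_j).$$

Since $y_j\in[a_j,b_j]$, it follows that

$$0\le u(y_j)-u(P_{L_j}y_j)\le[\rho(a_j,b_j)-\rho(0,b_j)]-[\rho(a_j,y_j)-\rho(0,y_j)].\tag{3.5}$$

By (3.4), each bracket is $-2\gamma t_j+o(t_j)$. This proves (3.3).

Inequality (3.5) also holds for an arbitrary plane, with $w$ its unit normal, and its right side is at most $2\rho(0,a_j)$. Hence there is a constant $M_0$ such that

$$u(y)-u(P_Ly)\le M_0\operatorname{dist}(y,L)\tag{3.6}$$

for all planes $L$ through $0$ and all $y\in B(0,R)$.

*Step 3: a half-turn without loss.* By Fubini's theorem, for almost every line $\ell$ through $0$, almost every unit normal to $\ell$ is regular. Fix such a line and any plane $L\supset\ell$. Let $R_\theta$ be the Euclidean rotation about $\ell$ through the angle $\theta$, and let $L_\theta=R_\theta L$. For $k\ge1$ put

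$$\theta_i=\frac{i\pi}k,\qquad P_i=P_{L_{\theta_i}},\qquad\Phi_k=P_k\cdots P_1.$$

Then $\Phi_k$ maps $\Delta=\Delta_L(0,r_0)$ into itself. Fix $0<\varepsilon<r_0$, and for $\theta\in(\theta_{i-1},\theta_i]$ define

$$f_k(\theta)=\frac k\pi\sup\{u(y)-u(P_iy):y\in D\cap L_{\theta_{i-1}},\ \varepsilon\le u(y)\le r_0\}.$$

The functions $f_k$ are uniformly bounded by (3.6). By (3.3) and compactness, $f_k(\theta)\to0$ whenever the normal of $L_\theta$ is regular. Thus $\int_0^\pi f_k\to0$. Once $u$ has fallen below $\varepsilon$, at most $\varepsilon$ more can be lost. Therefore

$$0\le u(y)-u(\Phi_ky)\le\varepsilon+\int_0^\pi f_k(\theta)\,d\theta\quad\forall y\in\Delta.\tag{3.7}$$

So $u\circ\Phi_k\to u$ uniformly on $\Delta$.

Let $\Gamma$ be a positively oriented circle about $0$ in $\Delta$. For large $k$, the loops $R_{-\theta_i}P_i\cdots P_1\Gamma$ lie in $L$ and stay a fixed distance from $0$. Consecutive loops are uniformly close, because

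$$\rho(P_iy,R_{\pi/k}y)\le\rho(y,R_{\pi/k}y)\quad\forall y\in L_{\theta_{i-1}}\cap B(0,R).$$

Hence they all have winding number $1$. As $R_\pi$ reverses the orientation of $L$, the loop $\Phi_k\Gamma$ has winding number $-1$.

By the Arzelà–Ascoli theorem, a subsequence of $\{\Phi_k\}$ converges locally uniformly to a nonexpansive mapping $\Phi:D\to L\cap B(a,3R)$ with the following properties:

(i) $\Phi$ fixes the points of $\ell\cap B(a,R)$;

(ii) $\Phi$ maps each circle about $a$ in $\Delta_L(a,r_0)$ into itself with degree $-1$.

*Step 4: all points and lines.* By Lemma 3.1, the triples $(a,\ell,L)$ treated so far are dense. For an arbitrary triple, approximate it and take a locally uniform limit of the corresponding mappings. Properties (i) and (ii) persist, since the circles, parametrized by angle, converge uniformly. By (ii), $\Phi$ maps $\Delta_L(a,r_0)$ onto itself. It is an isometry of this disc by Lemma 1.5, and hence a reflection. □

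**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $L$ be a plane and $c\in D\cap L$. Then $L$ has projective coordinates centered at $c$ in which $\rho=\rho_\kappa$ near $c$, for some $\kappa$.*

*Proof.* We work in $L$ and omit it from the notation.

First, *an orientation-preserving isometry $\tau$ of $\Delta(p,t)$ onto itself which fixes $p$ and another interior point $q$ is the identity*. On the circle about $p$ through $q$, it is an orientation-preserving homeomorphism with a fixed point, so every orbit converges. Thus $\rho(x,\tau x)=\rho(\tau^kx,\tau^{k+1}x)\to0$, and $\tau$ fixes this circle pointwise. Let $Y$ be the component of $\operatorname{Fix}(\tau)$ containing the circle. If $z\in Y$ is interior to the disc, all small circles about $z$ meet $Y$. By the same argument they are fixed pointwise. So $Y$ meets the interior of the disc in a nonempty open and closed subset, and $\tau$ is the identity. In particular, reflections are unique and are involutions.

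Next, let $r_1=r_0/10$, and let $\sigma$ be a reflection of $\Delta(a,r_0)$, where $a\in\Delta(c,r_1)$. Take collinear points $p,q,z\in\Delta(a,r_1)$ with $p\ne q$. Let $\sigma_1$ be the reflection of $\Delta(p,3r_1)$ in their line. Let $\sigma_2$ be the reflection of $\Delta(\sigma p,3r_1)$ in the line through $\sigma p$ and $\sigma q$. Both $\sigma\sigma_1\sigma$ and $\sigma_2$ reverse orientation and fix $\sigma p$ and $\sigma q$, so they coincide. Hence $\sigma_2$ fixes $\sigma z$, which means that $\sigma p,\sigma q,\sigma z$ are collinear. By Lemma 1.4, $\sigma$ is projective on $\Delta(a,r_1)$.

Consider the projective isometries of $\Delta(c,r_1)$ which fix $c$. They form a compact group, by the Arzelà–Ascoli theorem and Lemma 1.4. A projective transformation depends continuously on the images of four points in general position, so this is a compact subgroup of $PGL_3(\mathbb R)\cong SL_3(\mathbb R)$. It therefore preserves an inner product on $\mathbb R^3$. Choose orthonormal homogeneous coordinates with $c=[0:0:1]$. In the chart $[x_1:x_2:1]$ the group acts by orthogonal linear mappings. It contains a reflection in every line through $0$, so it is $O(2)$.

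Take a small $h>0$, and let $\sigma$ be the reflection with center $(h,0)$ in the line $\ell=\{x_1=h\}$. As a projective involution, it has exactly one fixed point $o$ outside $\ell$. By uniqueness of reflections, $\sigma$ commutes with $(x_1,x_2)\mapsto(x_1,-x_2)$, so this mapping fixes $o$. Its fixed points are the projective $x_1$-axis and the point $[0:1:0]\in\ell$. Also $o\ne c$, because $\sigma$ moves $c$. Hence

$$o=[1:0:-\kappa h]\quad\text{for some }\kappa\in\mathbb R.$$

If $\kappa=0$, then $\sigma$ is a Euclidean reflection. Otherwise $o$ is orthogonal to $\ell$ for the form $\kappa(X_1^2+X_2^2)+X_3^2$, so $\sigma$ preserves this form.

Let $O_\alpha\in O(2)$ be the rotation through $\alpha$. For small $\alpha$ and all $\beta$, the mappings $O_\beta\sigma O_\alpha\sigma$ and their inverses preserve both $\rho$ and $\rho_\kappa$ on a fixed neighborhood of $0$. Since $\sigma O_\alpha\sigma(0)\ne0$ for small $\alpha\ne0$, their images of $0$ fill a neighborhood of $0$. Both distances from $0$ are rotation invariant. Moving $x$ to $0$, we conclude that

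$$\rho(x,y)=\psi(\rho_\kappa(x,y))$$

near $0$, with $\psi$ continuous. By (3.1), $\psi$ is additive near $0$, and hence linear there. Rescaling the coordinates and $\kappa$ removes the constant factor. □

We can now prove the main result.

**Theorem 3.4.** *Let $D$ be a nonempty open convex subset of a real Banach space $X$ with $\dim X\ge3$. Let $\rho$ be a length metric on $D$ which induces the norm topology. Then the following are equivalent:*

(a) *every nonempty compact convex subset of $D$ of dimension at most two is a $\rho$-nonexpansive retract;*

(b) *every nonempty $\rho$-complete convex subset of $D$ is a $\rho$-nonexpansive retract;*

(c) *$\rho$ is a Cayley–Klein metric.*

*Proof.* Assume (c), and let $E\subset D$ be convex and complete. Then $\Psi(E)$ is convex and closed in $D_\kappa$. Apply Theorem 2.1 to its closure in $H$, with $\Theta=\varphi=0$. This gives (b). Clearly (b) implies (a).

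Assume (a), and let $0\in D$. A retraction onto $[a,b]$ turns any path from $a$ to $b$ into a path which is no longer and visits every point of $[a,b]$. Hence $\rho$ is straight.

Let $L$ be a two-dimensional subspace of $X$. It lies in a three-dimensional subspace, so Lemma 3.3 applies at every point of $D\cap L$. Consequently

$$g_x(v)=\lim_{\tau\to0}\tau^{-2}\rho(x,x+\tau v)^2$$

is a real-analytic Riemannian metric on $D\cap L$. The projective chart at $0$ has the form $x\mapsto Ax/t(x)$, where $t=1+f$ and $A,f$ are linear on $L$. Write $|x|=|Ax|$, with inner product $(\cdot,\cdot)$. Substitution in (1.7) gives

$$\big(t(x)^2+\kappa|x|^2\big)^2g_x(v)=|t(x)v-f(v)x|^2+\kappa\big(|x|^2|v|^2-(x,v)^2\big)\tag{3.8}$$

near $0$. By analyticity, (3.8) holds on all of $D\cap L$. For $v=x$ its right side is $|x|^2$. Therefore $t(x)^2+\kappa|x|^2$ never vanishes on $D\cap L$, and so is positive.

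For $v\ne0$ and small $\tau$, (3.8) gives

$$g_{\tau v}(v)^{-1/2}=\frac{(1+\tau f(v))^2+\kappa\tau^2|v|^2}{|v|}.$$

This polynomial determines $|v|$, $f(v)$, and $\kappa$, independently of the subspace $L$ containing $v$. Any two vectors lie in a common $L$. So $\kappa$ is a single constant, $f$ is linear on $X$, and $|\cdot|$ is a norm on $X$ satisfying the parallelogram law.

We check continuity. If $t(x)>0$, then $\rho(0,x)=\rho_\kappa(0,x/t(x))$, where $\rho_\kappa$ is formed with $|\cdot|$. If $t(x)\le0$, then $t$ vanishes somewhere on $[0,x]$, which forces $\kappa>0$ and $\rho(0,x)\ge\pi/(2\sqrt\kappa)$. Hence $t>0$ near $0$, and $f$ is bounded. On a sufficiently small sphere of the original norm, $1/2\le t\le3/2$, and $\rho(0,\cdot)$ is small but bounded away from zero. So $|\cdot|$ is bounded above and away from zero on that sphere. Thus the two norms are equivalent, and $H=(X,|\cdot|)$ is a Hilbert space.

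If $\kappa\le0$, then $t>0$ on $D$, and we put $\Psi x=x/t(x)$. If $\kappa>0$, give $H\times\mathbb R$ the squared norm $\kappa|x|^2+t^2$. Then (3.8) says that $\kappa g$ is the pullback of the metric of the unit sphere under radial projection of $(x,t(x))$. These vectors lie in the open half-space $\{(x,t):t-f(x)>0\}$. Apply an orthogonal transformation taking this half-space to $\{t>0\}$, and define $\Psi$ as in (1.8).

In both cases $\Psi$ carries $g$ to (1.7). Since segments are shortest paths for both metrics, $\Psi$ is an isometry. This proves (c). □

Taking $D=X$ with the norm metric, we recover Kakutani's theorem. By [9], the restriction on the dimension cannot be removed.

**Corollary 3.5.** *If the conditions of Theorem 3.4 hold, then $X$ is isomorphic to a Hilbert space. If $\rho$ is also complete, then $\kappa\le0$ and $\Psi(D)=D_\kappa$. In particular, Hilbert's metric on a bounded convex domain in $\mathbb R^n$, $n\ge3$, satisfies (a) only when the domain is an ellipsoid.*

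*Proof.* The first assertion was proved above. If $\rho$ is complete, $\Psi(D)$ is open and closed in $D_\kappa$, and an open hemisphere is not complete. Finally, Hilbert's metric is complete and straight. The cone over a bounded domain is not a half-space, so $\kappa<0$, and a bounded projective image of a ball is an ellipsoid. □

We now drop the length property, the triangle inequality, and symmetry.

**Theorem 3.6.** *Let $\dim H\ge3$, and let $d$ be a distance function on a nonempty open convex set $D\subset H$. Suppose that every nonempty compact convex $C\subset D$ of dimension at most two has a $d$-nonexpansive retraction $P_C$. Suppose also that each point of $D$ has a neighborhood $V$ and a constant $\Lambda\ge1$ such that*

$$\|P_Jx-z\|\le\Lambda\|x-z\|\quad\text{for all segments }J\subset V,\ x\in V,\ z\in J.\tag{3.9}$$

*Then there is a Cayley–Klein metric $\rho$ on $D$ for which every $d$-nonexpansive self-mapping of $D$ is $\rho$-nonexpansive.*

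*Proof.* Replacing $d$ by $\max\{d(x,y),d(y,x)\}$, we may assume that $d$ is symmetric.

First, we show that $d(a,c)\le d(a,b)$ for $c\in[a,b]$. Let $b'$ be the point of $[c,b]$ nearest to $c$ with $d(a,b')\le d(a,b)$, and suppose that $b'\ne c$. Let $z\in[c,b')$ tend to $b'$, and put $y=P_{[a,z]}b'$. Then $d(y,z)\le d(b',z)\to0$, so $y\to b'$ by compactness. Eventually $y\in[c,b')$, while $d(a,y)\le d(a,b')$. This contradicts the choice of $b'$.

Let $n_\varepsilon(a,b)$ be the least number of steps in a chain from $a$ to $b$ in $D$ whose steps have $d$-size at most $\varepsilon$. This is a metric, and $d$-nonexpansive mappings do not increase it. Retract a shortest chain onto $[a,b]$ and split a step containing $c$. By the preceding paragraph,

$$n_\varepsilon(a,c)+n_\varepsilon(c,b)\le n_\varepsilon(a,b)+1\quad\forall c\in[a,b].$$

Since shortest chains can be taken in the compact set $[a,b]$, we also have $n_\varepsilon(a,b)\to\infty$ as $\varepsilon\to0$ for $a\ne b$. Fix $a_0\ne b_0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$, and put

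$$\rho(a,b)=\lim_{k\to\mathcal U}\frac{n_{1/k}(a,b)}{n_{1/k}(a_0,b_0)}\in[0,\infty].$$

Then $\rho$ is symmetric, satisfies the triangle inequality and (3.1), and is not increased by $d$-nonexpansive mappings. It remains to show that $\rho$ is finite and induces the norm topology.

We work with small balls well inside a neighborhood $V$. Put $M(x,h)=\operatorname{diam}_\rho B(x,h)$ and $\beta=1/(20\Lambda)$. Let $[a,b]$ have midpoint $x$ and norm length $h$, and let $z=(x+b)/2$. For $p\in B(x,\beta h)$, consider

$$J=\{p+\tau(z-p):-2\le\tau\le2\}.$$

Its endpoints are within $3\beta h$ of $a$ and $b$. By (3.9), $P_Ja$ and $P_Jb$ are within $3h/20$ of these endpoints. As $\|z-p\|\ge h/5$, we get $[p,z]\subset[P_Ja,P_Jb]$. So $\rho(p,z)\le\rho(a,b)$, and

$$M(x,\beta h)\le2\rho(a,b).\tag{3.10}$$

For a unit vector $e$, apply (3.10) to a chord of $B(x,h)$ orthogonal to $e$, with midpoint $x+h\sqrt{1-\beta^2}\,e$ and length $2\beta h$. It shows that the points $x+\tau e$, $h\le\tau\le(1+\beta^2)h$, have $\rho$-distance at most $2M(x,h)$ from that midpoint. Hence

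$$M(x,(1+\beta^2)h)\le5M(x,h).\tag{3.11}$$

Iterating (3.11) and using (3.10), we find $\Lambda_1$, depending only on $\Lambda$, such that

$$\rho(a,b)\le M(x,2h)\le\Lambda_1\rho(a,b).\tag{3.12}$$

By (3.11), whether $M(x,h)$ is zero, positive and finite, or infinite does not depend on small $h$, and is locally constant in $x$. Since $D$ is connected and $\rho(a_0,b_0)=1$, (3.1) and (3.12) show that it is positive and finite everywhere.

By (3.12), each half of a short segment carries at least the fraction $1/\Lambda_1$ of its $\rho$-length, and hence at most $1-1/\Lambda_1$ of it. Thus $\rho(x,x+2^{-k}v)\to0$. Also, (3.12) gives $M(x,\|v\|)\le\Lambda_1\rho(x,x+v)$ for small $v$. It follows that $M(x,h)\to0$ as $h\to0$, and that $\rho(x,y)\ge M(x,h)/\Lambda_1>0$ whenever $\|y-x\|\ge h$ and $h$ is small.

So $\rho$ is a straight metric, and in particular a length metric. Theorem 3.4 completes the proof. □

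Condition (3.9) is automatic if $d$ is locally comparable to a power of the norm distance. This includes the Bregman distance of any strongly convex kernel with Lipschitz gradient. We do not know whether (3.9) can be omitted in general. It always holds for the auxiliary problem (1.3).

**Corollary 3.7.** *Let $\dim H\ge3$, and let $K,\eta$ satisfy (1.4) on a nonempty open convex set $D\subset H$, with arbitrary positive constants. Let $\mathcal S$ be a family of self-mappings of $D$ which contains, for every nonempty compact convex $C\subset D$ of dimension at most two, a solution mapping of (1.3) with $\Theta=\varphi=0$. Suppose that one of the following holds:*

(i) *all members of $\mathcal S$ are nonexpansive for one distance function;*

(ii) *the finite compositions of members of $\mathcal S$ are equicontinuous in norm.*

*Then all members of $\mathcal S$ are nonexpansive for one Cayley–Klein metric.*

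*Proof.* Let $y$ solve (1.3) with $G=0$, and let $z\in C$. By (1.5) and (1.3),

$$\mu\|z-y\|^2\le\langle K'(z)-K'(x),\eta(z,y)\rangle\le\lambda\nu\|z-x\|\,\|z-y\|.$$

So the solution mapping is a retraction and satisfies (3.9) with $\Lambda=\lambda\nu/\mu$. Case (i) now follows from Theorem 3.6. Case (ii) reduces to (i) with

$$d(x,y)=\sup_S\min\{1,\|Sx-Sy\|\},$$

where $S$ runs over the identity and all finite compositions of members of $\mathcal S$. □
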